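# Lipschitz frame averaging for every group of isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame averaging makes an arbitrary network invariant by evaluating it on a few symmetric copies of its input. Weighted frames can preserve continuity, but it was left open when they can also preserve Lipschitz bounds. We show that they always can, at a cost polynomial in the dimension. For every closed group of isometries of $\mathbb R^m$ we construct a weighted frame of size $\tilde O(m^4)$ which multiplies Lipschitz constants by at most $\tilde O(m^7)$. These bounds hold on all inputs and do not depend on the group, which may be infinite or noncompact. As a consequence, every orbit space embeds in a Euclidean space with polynomial distortion. The proof rests on a geometric theorem: every orbit is close to an affine subspace at all but polynomially many dyadic scales.

## 1 Introduction

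Building the symmetries of the data into a predictor is a central task in learning with point clouds, molecules and graphs. If a group $G$ acts on $\mathbb R^m$, a generic network $f$ can be made invariant by composing it with a *canonicalization*, that is, a map which selects one point in each orbit (Kaba et al., 2023). More generally, one can average over a few points of the orbit (Puny et al., 2022), possibly with weights (Kim et al., 2023; Pozdnyakov and Ceriotti, 2023). All these methods replace $f$ by

$$\mathcal I f(x)=\int f\,d\nu_x, \tag{1.1}$$

where $\nu_x$ is a probability measure on the orbit $Gx$ which depends only on this orbit. The number of atoms of $\nu_x$ is the number of evaluations of the network.

The operator (1.1) can destroy the regularity of $f$. Dym, Lawrence and Siegel (2024) prove that, in general, permutations and rotations of $n$ points in $\mathbb R^d$ have no continuous canonicalization. They construct weighted frames which preserve continuity on the whole space, of size at most $n^{2(d-1)}$ for permutations and $(d-1)!\binom n{d-1}$ for rotations. For permutations of distinct points a linear size is enough; see also arXiv:2612.29248. They leave open when stronger properties, such as bounded Lipschitz constants, can be preserved. This matters because continuity alone gives no certified robustness radius. The regularity of a canonicalization also affects generalization bounds (Sverdlov et al., 2026).

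A related line of work looks for invariant features which are bi-Lipschitz for the distance between orbits (Cahill et al., 2024, 2026). Such features are known for finite groups (Cahill et al., 2025; Balan and Tsoukanis, 2023) and for particular actions of classical groups (Derksen, 2024; Amir et al., 2026). For lattices, the worst-case distortion is about $\sqrt m$ (Khot and Naor, 2006; Agarwal et al., 2020). The best general bound we know of is due to Eriksson-Bique (2018). It covers all discrete groups of isometries, with a distortion exponential in a power of $m$.

We answer the question of Dym, Lawrence and Siegel for invariant averaging under every closed group of isometries. Both the size of our frame and its Lipschitz constant are polynomial in $m$. We know of no earlier bound on the Lipschitz constant of a finite frame which depends on the dimension alone. The same construction makes the bound of Eriksson-Bique polynomial and extends it to nondiscrete groups.

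The frame locates a point of the orbit scale by scale. Each discrete choice adds atoms and increases the Lipschitz constant, so we cannot afford one at every scale. We prove that an orbit is almost flat at all but polynomially many scales. At the flat scales, a smooth deterministic step replaces the choice.

**Outline.** Section 2 defines Lipschitz frames and states the main theorem. Section 3 states the flatness theorem and describes the construction. All proofs are given in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B(a,r)$ for a closed ball. A linear subspace and the orthogonal projector onto it are denoted by the same letter. Throughout, $G$ is a closed subgroup of the isometry group of $\mathbb R^m$, so its orbits are closed. The linear part of $g\in G$ is $\dot g\in O(m)$. The orbit space $\mathcal X=\mathbb R^m/G$ carries the metric $d(x,y)=\operatorname{dist}(x,Gy)$, which is also the Hausdorff distance between $Gx$ and $Gy$. We identify functions on $\mathcal X$ with invariant functions on $\mathbb R^m$. The variable $U$ is uniform on $[0,1)$. The letter $C$ denotes an absolute constant which may change from line to line.

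## 2 Lipschitz frames

### 2.1 From continuous to Lipschitz frames

A canonicalization is a map $c:\mathbb R^m\to\mathbb R^m$ such that $c(x)\in Gx$ and $c(gx)=c(x)$ for all $x$ and $g$. Frames allow several points per orbit.

**Definition 1 (Lipschitz frame).** A *frame of size $N$* is a family of probability measures $(\nu_x)_{x\in\mathbb R^m}$ such that $\nu_{gx}=\nu_x$ and $\nu_x$ is supported on at most $N$ points of $Gx$. It is *$L$-Lipschitz* if $\operatorname{Lip}(\mathcal If)\le L\operatorname{Lip}(f)$ for every Lipschitz function $f:\mathbb R^m\to\mathbb R$.

Dym et al. (2024) place the measure on the group instead. Writing each atom as $g^{-1}x$ gives a measure on $G$ with the same size and the same operator.

For any frame, $\mathcal If$ is invariant, and $\mathcal If=f$ if $f$ is invariant. Moreover, $\mathcal I$ does not increase the uniform norm on an invariant set. Hence $\mathcal If$ approximates an invariant target on such a set at least as well as $f$ does.

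The difficulty is to control $N$ and $L$ together. For a compact group, Haar averaging has $L=1$ but uses the whole orbit. A canonicalization has $N=1$ but is usually discontinuous.

### 2.2 Main result

Our frame is the law of a canonicalization which depends on one random number.

**Theorem 1 (Polynomial Lipschitz frames).** *For every closed group $G$ of isometries of $\mathbb R^m$ there exist canonicalizations $(c_u)_{u\in[0,1)}$, an integer $N$ and a number $L$, with*

$$N\le Cm^4\log^3(2m),\qquad L\le Cm^7\log^5(2m),$$

*such that the following holds.*

1. *For every $x$, the set $[0,1)$ is a union of at most $N$ intervals on each of which $u\mapsto c_u(x)$ is constant.*
2. *For all $x,y\in\mathbb R^m$,*
$$\mathbb E\,|c_U(x)-c_U(y)|\le L\,d(x,y). \tag{2.1}$$

*In particular, the law $\nu_x$ of $c_U(x)$ is an $L$-Lipschitz frame of size $N$.*

**Corollary 1 (Bi-Lipschitz invariants).** *There exists an invariant map $\Phi:\mathbb R^m\to\mathbb R^{2Nm}$ such that*

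$$\frac{d(x,y)}{2N}\le|\Phi(x)-\Phi(y)|\le L\,d(x,y),\qquad x,y\in\mathbb R^m .$$

*Thus $\mathbb R^m/G$ embeds in a Euclidean space with distortion at most $Cm^{11}\log^8(2m)$.*

**Example 1.** For clouds of $n$ points in $\mathbb R^d$ we have $m=nd$. Theorem 1 applies to permutations, to rigid motions, and to both together. The bounds are polynomial in $n$ and $d$ jointly, and they remain valid near clouds with repeated or collinear points. The theorem also covers rotations of tensors or of band-limited spherical signals, and crystallographic groups.

**Remark 1 (Polynomial growth is necessary).** For permutations of $n\ge2$ points in the plane, continuity already requires $N>n/2=m/4$ (Dym et al., 2024). Next, the map $x\mapsto(u\mapsto c_u(x))$ does not contract the metric $d$. It takes values in $L_1([0,1);\mathbb R^m)$, which embeds isometrically in $L_1$. Khot and Naor (2006) prove that some flat tori of dimension $m$ require distortion $\Omega(\sqrt m)$ in $L_1$. Hence (2.1) requires $L=\Omega(\sqrt m)$ for some groups. We do not claim that our exponents are optimal.

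**Remark 2 (On computation).** Theorem 1 bounds the number of evaluations of $f$, and not the time needed to find the points where it is evaluated. For permutations acting on adjacency matrices, $c_0$ is a canonical form for graphs. A polynomial-time version for all groups would therefore decide graph isomorphism.

## 3 Construction of frames from flat orbits

### 3.1 Flatness of orbits

We measure flatness with a two-sided version of the numbers of Jones (1990).

**Definition 2 (Flatness).** For $x\in\mathbb R^m$ and $r>0$, let

$$\beta(x,r)=\min_P\ \frac1r\sup_{|w|\le r}\big|\operatorname{dist}(x+w,Gx)-\operatorname{dist}(w,P)\big|,$$

where $P$ ranges over the linear subspaces of all dimensions, including $\{0\}$.

The function $\beta(\cdot,r)$ is invariant and takes values in $[0,1]$. Since $x\mapsto\operatorname{dist}(x+w,Gx)$ is $2$-Lipschitz, we have

$$|\beta(x,r)-\beta(y,r)|\le 2\,d(x,y)/r. \tag{3.1}$$

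**Theorem 2 (Orbits are flat at most scales).** *For all $x\in\mathbb R^m$ and $t\in(0,1)$,*

$$\#\{j\in\mathbb Z:\ \beta(x,2^j)>t\}\le Cm^3\log^2(2m/t).$$

**Example 2.** Let $G$ be the group of rotations of the plane by multiples of $2\pi/k$, and let $|x|=1$. The orbit looks like a point when $r\gg1$, like a line when $1/k\ll r\ll1$, and like a point again when $r\ll1/k$. It fails to be flat only near the scales $1$ and $1/k$, however large $k$ is.

The proof applies the pigeonhole principle to the linear parts of the isometries, as in geometric proofs of Bieberbach's theorem (Buser, 1985). Bad scales are counted with monotone quantities, in the manner of Cheeger and Naber (2013). A scale-by-scale study of discrete groups also underlies the work of Eriksson-Bique (2018).

### 3.2 Two elementary steps

The first step rounds an orbit to a nearby one, with few possible outcomes.

**Lemma 1 (Sparse rounding).** *There exists an integer $K\le Cm\log(2m)$ with the following property. For every $\rho>0$ there is a map $p:\mathcal X\times[0,1)\to\mathcal X$ such that:*

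1. *$d(x,p(x,u))\le\rho$ for all $x$ and $u$;*
2. *for each $x$, the map $u\mapsto p(x,u)$ is a right-continuous step function with at most $K-1$ jumps;*
3. *$\mathbb P\big(p(x,U)\ne p(y,U)\big)\le108K^2\,d(x,y)/\rho$ for all $x,y$.*

This lemma combines known techniques. Exponential shifts leave few scores close to the maximum (Miller et al., 2015), and the local lemma makes this hold everywhere (Filtser, 2020). We then threshold the scores at an independent random level. This makes the law of the selected set continuous, a device used by Calinescu et al. (2005) for partitions and by Meyer and Wintenberger (2021) for the support of a projection onto the simplex.

The second step is a smoothed projection onto the orbit, similar to the perturbed optimizers of Berthet et al. (2020). Let $\chi$ be the uniform density on $B(0,1/3)$, and let $\omega$ be a smooth radial density supported in this ball. Set $\psi=\chi*\chi*\omega$ and $\psi_r=r^{-m}\psi(\cdot/r)$, and define

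$$f_x(z)=\tfrac12\operatorname{dist}(z,Gx)^2,\qquad Q_r(x,z)=z-\nabla(f_x*\psi_r)(z).$$

**Lemma 2 (Smoothed projection).** *Assume that $b=\beta(x,8r)\le1/4$. Let $a\in Gx$, and let $P$ attain the minimum in $\beta(a,8r)$. For all $z,z'\in B(a,3r)$ we have*

$$|Q_r(x,z)-a-P(z-a)|\le Cmbr, \tag{3.2}$$

$$|Q_r(x,z')-Q_r(x,z)-P(z'-z)|\le Cmb\,|z'-z|. \tag{3.3}$$

*If moreover $\varepsilon=d(x,y)\le r$, then $w=Q_r(y,z)-Q_r(x,z)$ satisfies*

$$|w|\le Cm\varepsilon,\qquad |Pw|\le Cm\varepsilon\Big(\sqrt b+\frac{|z-a|}{r}\Big). \tag{3.4}$$

By (3.4), near a flat orbit a change of input produces an error which is almost normal to the orbit. By (3.3), the next projection almost removes it. This is why the step can be repeated over arbitrarily many scales.

### 3.3 The construction

We use two parameters $\eta\in(0,1/8)$ and $\Lambda\ge2$, which depend only on $m$. For $j\in\mathbb Z$, let $r_j=2^{-j}$ and $\beta_j(x)=\beta(x,8r_j)$. Let $p_j$ be the map of Lemma 1 for $\rho=r_j/\Lambda$. The *label* of $(x,u)$ at scale $j$ is given by the first applicable line of

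$$\sigma_j(x,u)=\begin{cases}\mathsf{origin}&\text{if } d(x,0)\le(1+u)\,r_j/4,\\ \mathsf{flat}&\text{if }\beta_j(x)\le(1+u)\,\eta,\\ p_j(x,u)&\text{otherwise.}\end{cases}$$

The label is $\mathsf{origin}$ for all sufficiently negative $j$. If it is $\mathsf{origin}$ at scale $j$, then it is so at scale $j-1$.

For each orbit $p$ and each point $z$, fix a point $\Pi_p(z)$ of $p$ nearest to $z$. A sequence of labels $\sigma$ defines invariant maps $Z_j:\mathbb R^m\to\mathbb R^m$ by

$$Z_{j+1}(y)=\begin{cases}0&\text{if }\sigma_j=\mathsf{origin},\\ Q_{r_j}(y,Z_j(y))&\text{if }\sigma_j=\mathsf{flat},\\ \Pi_p(Z_j(p))&\text{if }\sigma_j=p\in\mathcal X.\end{cases} \tag{3.5}$$

The map $Z_j$ depends only on the labels $\sigma_k$ with $k<j$. In the last line, $Z_j$ is evaluated at $p$ rather than at $y$. Hence $Z_{j+1}$ is constant unless $\sigma_j=\mathsf{flat}$, which prevents Lipschitz constants from multiplying across discrete choices.

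**Proposition 1.** *The parameters can be chosen with $1/\eta\le Cm^4\log^2(2m)$ and $\Lambda\le Cm^2\log(2m)$ so that the following holds. If the maps $Z_j$ are built from the labels of $(x,u)$, then for all $j\in\mathbb Z$:*

1. *$\operatorname{dist}(Z_j(x),Gx)\le r_j$;*
2. *$|Z_j(y)-Z_j(x)|\le\Lambda\,d(x,y)$ whenever $d(x,y)\le r_j/\Lambda$;*
3. *$|Z_{j+1}(x)-Z_j(x)|\le4r_j$.*

With these maps we define $c_u(x)=\lim_{j\to\infty}Z_j(x)$. The limit exists, belongs to $Gx$, and depends on $x$ only through its orbit. It satisfies

$$|c_u(x)-Z_j(x)|\le8r_j,\qquad j\in\mathbb Z. \tag{3.6}$$

## 4 Conclusion

Exact invariance under any closed group of Euclidean isometries can be imposed on a black-box function with polynomially many evaluations and a polynomial loss in the Lipschitz constant. The order of the group and the presence of inputs with symmetries play no role in the bounds, because each orbit requires discrete choices at only polynomially many scales.

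The optimal exponents remain unknown. In particular, we do not know whether a size linear in $m$ is compatible with a polynomial Lipschitz constant for all groups. It would also be useful to identify the groups for which the construction can be carried out in polynomial time.

## Appendix A: Proofs

### A.1 Some results on rounding and smoothing

*Proof of Lemma 1.* An $s$-separated subset of a ball of radius $R$ in $\mathcal X$ lifts to an $s$-separated subset of a Euclidean ball of radius $R$. It therefore has at most $(1+2R/s)^m$ points.

Set $s=\rho/3$ and $\tau=s/(9K)$. Let $\mathcal N$ and $\mathcal N'$ be maximal $s$-separated and $\tau$-separated subsets of $\mathcal X$. Both are countable. Given shifts $h_p\in[0,s]$ for $p\in\mathcal N$, define the scores and gaps

$$v_p(x)=h_p-d(x,p),\qquad \theta_p(x)=\frac1\tau\Big(\max_{p'\in\mathcal N}v_{p'}(x)-v_p(x)\Big).$$

Each $\theta_p$ is $(2/\tau)$-Lipschitz. The maximal score is at least $-s$, so $\theta_p(x)<3$ implies $d(x,p)<2s+3\tau\le\rho$.

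STEP 1: We choose the shifts so that, for each $x$, at most $K$ points $p$ satisfy $\theta_p(x)<1$.

For $w\in\mathcal N'$, let $\mathcal E_w$ be the event that more than $K$ points satisfy $\theta_p(w)<3$. Every $x$ is within $\tau$ of some $w$, so it suffices to avoid all these events. Take $h_p=\min(\xi_p,s)$, where the $\xi_p$ are independent exponential variables with mean $s/K$.

The event $\mathcal E_w$ depends only on the shifts of the at most $7^m$ points within $3s$ of $w$. One of these shifts is truncated with probability at most $7^me^{-K}$. Consider the untruncated scores of these points, and assume that there are more than $K$ of them, since otherwise $\mathcal E_w$ is empty. Condition on the set of the $K$ best points and on all the other scores, and let $v^*$ be the largest of the latter. By lack of memory, the excesses of the $K$ best scores over $v^*$ are independent, and each stochastically dominates an exponential variable with mean $s/K$. They are all below $3\tau$ with probability at most $(3\tau K/s)^K=3^{-K}$. Hence

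$$\mathbb P(\mathcal E_w)\le2\cdot7^me^{-K}.$$

The event $\mathcal E_w$ shares variables with at most $(1+108K)^m$ of the events, itself included. By the symmetric Lovász local lemma (Alon and Spencer, 2016), any finite family of them can be avoided provided that

$$2e\cdot7^me^{-K}(1+108K)^m\le1 .$$

This holds for $K=\lceil Cm\log(2m)\rceil$. The events are open subsets of the compact space $[0,s]^{\mathcal N}$, so all of them can be avoided at once.

STEP 2: We define the rounding.

Fix such shifts and an enumeration of $\mathcal N$. Let $p(x,u)$ be the first element of the nonempty set $\{p:\theta_p(x)\le u\}$. The first claim follows from the distance bound above. These sets increase with $u$ and have at most $K$ elements, which gives the second claim. If $p(x,u)\ne p(y,u)$, then $u$ lies between $\theta_p(x)$ and $\theta_p(y)$ for one of at most $2K$ points $p$. This has probability at most $4K\,d(x,y)/\tau=108K^2d(x,y)/\rho$. ∎

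*Proof of Lemma 2.* The derivative of $\chi$ in a unit direction is a measure of total variation $6\kappa_{m-1}/\kappa_m\le6\sqrt m$, where $\kappa_m$ is the volume of the unit ball of $\mathbb R^m$. Hence the first and second directional derivatives of $\psi$ have $L_1$ norm at most $36m$. Since $\psi$ is supported in $B(0,1)$, a continuous function $h$ with $|h|\le S$ on $B(a,4r)$ satisfies

$$|\nabla(h*\psi_r)|\le\frac{36mS}{r},\qquad\|\nabla^2(h*\psi_r)\|\le\frac{36mS}{r^2}\qquad\text{on }B(a,3r). \tag{A.1}$$

Let $q(z)=\frac12|(I-P)(z-a)|^2$. On $B(a,4r)$, the distances to $Gx$ and to $a+P$ are at most $4r$ and differ by at most $8br$. Thus $|f_x-q|\le32br^2$ there. Moreover, $\nabla(q*\psi_r)(z)=(I-P)(z-a)$. Applying (A.1) to $f_x-q$ gives (3.2) and (3.3).

For (3.4), let $H=(f_y-f_x)*\psi_r$, so that $w=-\nabla H(z)$. We have $|f_y-f_x|\le5r\varepsilon$ on $B(a,4r)$. By (A.1),

$$|\nabla H|\le Cm\varepsilon,\qquad \|\nabla^2H\|\le Cm\varepsilon/r\qquad\text{on }B(a,3r).$$

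This gives the first bound. Since $\psi$ is radial, $H$ is $G$-invariant, and so it is constant on $Gx$. Let $e\in P$ be a unit vector. The point $a+\sqrt b\,re$ is within $8br$ of a point of $Gx$, which lies in $B(a,3r)$ because $b\le1/4$. Therefore

$$|H(a+\sqrt b\,re)-H(a)|\le Cm\varepsilon br .$$

Taylor's formula yields $|\langle\nabla H(a),e\rangle|\le Cm\varepsilon\sqrt b$. If $b=0$, we apply this argument with a small positive number in place of $b$ and let it tend to zero. Thus $|P\nabla H(a)|\le Cm\varepsilon\sqrt b$, and the bound on $\nabla^2H$ concludes the proof. ∎

### A.2 Proof of Theorem 2

Let $M$ be the smallest power of two such that $M\ge8m^2/t$, and let $\delta=M^{-10}$. The dyadic scales split into $\log_2M$ progressions of the form $s_i=s_0M^i$, $i\in\mathbb Z$. It suffices to show that each progression contains at most $Cm^3\log M$ scales with $\beta(x,s_i)>t$. We fix one progression and write $S=Gx-x$.

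STEP 1: We define stable indices and count the others.

Let $A(s)=\{g\in G:|gx-x|\le s\}$. This set is compact and symmetric, and $A(s)A(s')\subset A(s+s')$. Define

$$V(s)=\{R\in O(m):\ \|R-\dot g\|\le\delta\text{ for some }g\in A(s)\},$$

and let $\mu_i$ be the normalized Haar measure of $V(s_i)$. The sequence $(\mu_i)$ is nondecreasing. A maximal $\delta$-separated subset of $O(m)$ has at most $(3/\delta)^{m^2}$ points, so $(\delta/3)^{m^2}\le\mu_i\le1$.

We call $i$ *stable* if $\mu_{i+1}<2\mu_{i-10}$. Summing $\log_2\mu_{i+1}-\log_2\mu_{i-10}$ over $i$ shows that the number $n_0$ of unstable indices satisfies

$$n_0\le11m^2\log_2(3/\delta)\le Cm^2\log M .$$

In Steps 2 to 4, the index $i$ is stable and we choose the unit of length so that $s_i=1$.

STEP 2: We prove that for all $a\in S\cap B(0,2)$ and $w\in\mathbb R^m$,

$$|\operatorname{dist}(w+a,S)-\operatorname{dist}(w,S)|\le2\delta(1+|w|). \tag{A.2}$$

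Write $a=gx-x$ with $g\in A(2)$. The sets $\dot gV(\delta)$ and $V(\delta)$ have measure $\mu_{i-10}$ and lie in $V(M)$, which has measure $\mu_{i+1}$. By stability they intersect. Hence there exist $g_1,g_2\in A(\delta)$ with $\|\dot g\dot g_1-\dot g_2\|\le2\delta$. The element $\gamma=gg_1g_2^{-1}$ of $G$ satisfies $\|\dot\gamma-I\|\le2\delta$ and $|\gamma x-gx|\le2\delta$. Thus

$$|\gamma(x+w)-(x+w+a)|\le2\delta(1+|w|).$$

Since $\gamma$ preserves the distance to $Gx$, this proves (A.2).

STEP 3: We show that independent vectors of $S$ fill their span.

Let $a_1,\dots,a_k\in S\cap B(0,2)$ satisfy

$$\Big|\sum_l\lambda_la_l\Big|\ge M^{-2}|\lambda|,\qquad\lambda\in\mathbb R^k. \tag{A.3}$$

We claim that every $w$ in their span with $|w|\le M$ satisfies

$$\operatorname{dist}(w,S)\le\frac12\sum_l|a_l|+\frac1M. \tag{A.4}$$

Indeed, $w=\sum_l\lambda_la_l$ with $|\lambda|\le M^3$. Round each $\lambda_l$ to a nearest integer $n_l$. This moves $w$ by at most $\frac12\sum_l|a_l|$. The point $\sum_ln_la_l$ is reached from $0\in S$ in at most $\sqrt m\,M^3+m\le M^4$ steps of the form $\pm a_l$, all within $B(0,2M^4)$. By (A.2), its distance to $S$ is at most $2\delta M^4(1+2M^4)\le1/M$.

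STEP 4: We show that a failure of flatness increases a rank.

Let $k_j\in\{0,\dots,m\}$ be the largest $k$ for which there exist $a_1,\dots,a_k\in S\cap B(0,2s_j)$ with $|\sum_l\lambda_la_l|\ge s_j|\lambda|/2$ for all $\lambda\in\mathbb R^k$.

First, any $k$-tuple as in Step 3 forces $k_{i+1}\ge k$. To see this, let $e_1,\dots,e_k$ be an orthonormal basis of its span. By (A.4), each $Me_l$ is within $2m$ of some $a'_l\in S$. Then $|a_l'|\le2M$ and

$$\Big|\sum_l\lambda_la'_l\Big|\ge(M-2m^{3/2})|\lambda|\ge M|\lambda|/2 .$$

Now take a tuple $a_1,\dots,a_k$ which realizes $k=k_{i-1}$, and let $P$ be its span. Its vectors have norm at most $2/M$, and $|\sum_l\lambda_la_l|\ge|\lambda|/(2M)$. So (A.3) holds, and $k_{i+1}\ge k_{i-1}$. By (A.4), every point of $P\cap B(0,1)$ is within $(m+1)/M\le t$ of $S$.

Assume that $\beta(x,1)>t$. For $|w|\le1$, the points of $P$ and of $S$ nearest to $w$ lie in $B(0,1)$ and $B(0,2)$ respectively. Hence there must exist $a_0\in S\cap B(0,2)$ with $\operatorname{dist}(a_0,P)>t$. If $w=\sum_{l=0}^k\lambda_la_l$, then $|\lambda_0|\le|w|/t$, and so

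$$|(\lambda_1,\dots,\lambda_k)|\le2M\,|w-\lambda_0a_0|\le6M|w|/t .$$

The full vector of coefficients has norm at most $7M|w|/t\le M^2|w|$. Thus $a_0,\dots,a_k$ satisfy (A.3), and $k_{i+1}\ge k_{i-1}+1$.

STEP 5: We conclude.

The sum of $k_{i+1}-k_{i-1}$ over any finite interval of indices is at most $2m$. An unstable index contributes at least $-m$. A stable index contributes at least $0$, and at least $1$ if $\beta(x,s_i)>t$. Hence at most $2m+(m+1)n_0\le Cm^3\log M$ indices satisfy $\beta(x,s_i)>t$. ∎

### A.3 Proof of Proposition 1

**Choice of the parameters.** Define the set of exceptional scales

$$E(x)=\{j:\ \beta_j(x)>\eta\ \text{ or }\ r_j/8\le d(x,0)\le r_j\}.$$

There is an absolute constant $C_0$ such that $W=C_0m^3\log^2(2m/\eta)$ satisfies $W\ge1$ and, for every $x$,

$$|E(x)|\le W,\qquad\sum_{j:\,\beta_j(x)\le2\eta}\sqrt{\beta_j(x)}\le W\sqrt\eta,\qquad\sum_{j:\,\beta_j(x)\le2\eta}\beta_j(x)\le W\eta. \tag{A.5}$$

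The first bound follows from Theorem 2. The same theorem shows that, for each $n\ge0$, at most $Cm^3(n+1)^2\log^2(2m/\eta)$ indices satisfy $2\eta4^{-n-1}<\beta_j(x)\le2\eta4^{-n}$. Summing over $n$ gives the other two bounds.

We take

$$\eta=\frac{c}{m^4\log^2(2m)},\qquad\Lambda=C_1m\,(1+W\sqrt\eta),$$

where $c$ is a small and $C_1$ a large absolute constant. Note that $mW\eta\le Cc\log^2(1/c)$, which tends to zero with $c$ uniformly in $m$. In the three arguments below, the constants $C$ depend neither on $c$ nor on $C_1$. Once these two are fixed, we have $W=O(m^3\log^2(2m))$, and $\eta$ and $\Lambda$ have the stated orders.

Write $z_j=Z_j(x)$ and $b_j=\beta_j(x)$. Let $a_j$ be a point of $Gx$ nearest to $z_j$, and let $P_j$ attain the minimum in $\beta(a_j,8r_j)$.

**1.** We argue by induction, starting from the scales labelled $\mathsf{origin}$. If $\sigma_j=\mathsf{origin}$, then $|z_{j+1}-a_{j+1}|=d(x,0)\le r_{j+1}$. If $\sigma_j=p$, then $z_{j+1}\in p$, and its distance to $Gx$ is $d(x,p)\le r_j/\Lambda\le r_{j+1}$.

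If $\sigma_j=\mathsf{flat}$, then $b_j\le2\eta$. By (3.2), $z_{j+1}$ is within $Cmb_jr_j$ of $a_j+P_j(z_j-a_j)$, and the latter point is within $8b_jr_j$ of $Gx$. For $c$ small enough we obtain

$$|z_{j+1}-a_{j+1}|\le Cmb_j\,r_{j+1}\le r_{j+1},\qquad|z_{j+1}-a_j|\le\tfrac32r_j. \tag{A.6}$$

**2.** We first compare the subspaces at consecutive scales. If $\sigma_k=\mathsf{flat}$, then

$$\|P_{k+1}(I-P_k)\|\le16(b_k+b_{k+1}). \tag{A.7}$$

Indeed, let $e\in P_{k+1}$ be a unit vector. By (A.6), the points $a_{k+1}$ and $a_{k+1}+r_ke$ lie in $B(a_k,3r_k)$. The first belongs to $Gx$, and the second is within $4b_{k+1}r_k$ of $Gx$. Their distances to $a_k+P_k$ are thus at most $8b_kr_k$ and $(8b_k+4b_{k+1})r_k$. Subtracting gives $|(I-P_k)e|\le16b_k+4b_{k+1}$, and (A.7) follows by taking adjoints.

Now fix $j$ and $y$ with $\varepsilon=d(x,y)\le r_j/\Lambda$. Set $D=\Lambda\varepsilon\le r_j$ and $\Delta_k=Z_k(y)-z_k$. Let $i\le j$ be the largest index such that $\sigma_{i-1}\ne\mathsf{flat}$. The map $Z_i$ is constant, so $\Delta_i=0$. The labels $\sigma_i,\dots,\sigma_{j-1}$ are all $\mathsf{flat}$.

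Assume that $|\Delta_k|\le D$ for $i\le k\le n$, where $n<j$. We prove that $|\Delta_{n+1}|\le D$. For these $k$, both $z_k$ and $z_k+\Delta_k$ lie in $B(a_k,2r_k)$. We apply (3.3) to these two points and (3.4) to the second one. This gives

$$\Delta_{k+1}=P_k\Delta_k+e_k+w_k, \tag{A.8}$$

where

$$|e_k|\le Cmb_kD,\qquad|w_k|\le Cm\varepsilon,\qquad|P_kw_k|\le Cm\varepsilon\Big(\sqrt{b_k}+\frac{|z_k-a_k|}{r_k}+\frac{r_j}{r_k}\Big).$$

For $i\le k<n$, Equations (A.7) and (A.8) imply

$$|P_{k+1}\Delta_{k+1}|\le|P_k\Delta_k|+|e_k|+|P_kw_k|+16(b_k+b_{k+1})D .$$

We sum these inequalities over $k$. The sums of $b_k$ and of $\sqrt{b_k}$ are bounded by (A.5). The sum of $r_j/r_k$ is at most $1$. The sum of $|z_k-a_k|/r_k$ is at most $1+CmW\eta$, by the first claim for $k=i$ and by (A.6) for $k>i$. We may assume $mW\eta\le1$. Using (A.8) once more, with $k=n$, we obtain

$$|\Delta_{n+1}|\le|P_n\Delta_n|+|e_n|+|w_n|\le CmW\eta\,D+Cm(1+W\sqrt\eta)\,\varepsilon .$$

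The first term is at most $D/2$ for $c$ small enough. The second equals $CD/C_1$ and is at most $D/2$ for $C_1$ large enough. By induction, $|\Delta_j|\le D$.

**3.** If $\sigma_j=\mathsf{origin}$, then $z_j=z_{j+1}=0$. If $\sigma_j=\mathsf{flat}$, the claim follows from (A.6) and $|z_j-a_j|\le r_j$. If $\sigma_j=p$, then $d(x,p)\le r_j/\Lambda$, so the second claim gives $|Z_j(p)-z_j|\le r_j$. Therefore

$$|z_{j+1}-Z_j(p)|=\operatorname{dist}(Z_j(p),p)\le r_j+|z_j-a_j|+d(x,p)\le3r_j,$$

and $|z_{j+1}-z_j|\le4r_j$. ∎

### A.4 Proof of Theorem 1

**The size.** If $j\notin E(x)$, then $\sigma_j(x,u)$ does not depend on $u$. It is $\mathsf{origin}$ if $d(x,0)<r_j/8$, and $\mathsf{flat}$ if $d(x,0)>r_j$. If $j\in E(x)$, then $u\mapsto\sigma_j(x,u)$ is a right-continuous step function with at most $K+1$ jumps: one for each of the two tests, and $K-1$ for the rounding. For fixed $x$, the labels determine $c_u(x)$. The first claim thus holds with

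$$N=\lfloor1+W(K+1)\rfloor\le Cm^4\log^3(2m).$$

**The Lipschitz bound.** We may assume that $\varepsilon=d(x,y)>0$. Let $J$ be the largest integer such that $\varepsilon\le r_J/\Lambda$, so that $r_J<2\Lambda\varepsilon$. For a given $u$, let $i$ be the first index below $J$ at which the labels of $(x,u)$ and $(y,u)$ differ, and let $i=J$ if there is none. The two sequences of labels define the same map $Z_i$. By (3.6) and the second claim of Proposition 1,

$$|c_u(x)-c_u(y)|\le8r_i+\Lambda\varepsilon+8r_i\le17r_i .$$

Consequently,

$$\mathbb E|c_U(x)-c_U(y)|\le34\Lambda\varepsilon+17\sum_{j<J}r_j\,\mathbb P\big(\sigma_j(x,U)\ne\sigma_j(y,U)\big).$$

Let $j<J$, so that $\varepsilon\le r_j/2$. If $j\notin E(x)\cup E(y)$, then $d(x,0)$ and $d(y,0)$ are both below $r_j/8$ or both above $r_j$, and the labels agree for every $u$. For each of the at most $2W$ remaining indices, the labels can differ only if one of the two tests or the rounding gives different outcomes. By (3.1) and Lemma 1, this has probability at most

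$$\Big(4+\frac1{4\eta}+108K^2\Lambda\Big)\frac{\varepsilon}{r_j}.$$

Hence (2.1) holds with $L\le CW(\eta^{-1}+K^2\Lambda)\le Cm^7\log^5(2m)$.

Finally, $\mathcal If(x)=\mathbb E f(c_U(x))$ and $d(x,y)\le|x-y|$, so (2.1) gives $\operatorname{Lip}(\mathcal If)\le L\operatorname{Lip}(f)$. ∎

### A.5 Proof of Corollary 1

Divide $[0,1)$ into $2N$ intervals $I_1,\dots,I_{2N}$ of equal length and set

$$\Phi(x)=\Big(\int_{I_k}c_u(x)\,du\Big)_{1\le k\le2N}.$$

The upper bound follows from (2.1). The functions $u\mapsto c_u(x)$ and $u\mapsto c_u(y)$ have at most $2N-2$ jumps in total, so both are constant on the interior of some $I_k$. Their values there belong to $Gx$ and $Gy$. The corresponding block of $\Phi(x)-\Phi(y)$ therefore has norm at least $d(x,y)/(2N)$. ∎
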